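# The Price of Noise in Dueling Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study utility-based weak regret in Chen and Frazier's model of dueling bandits with $N$ dependent arms, where the better arm wins each duel with probability at least $p$. Suppose the minimax regret under error-free feedback is at most $V$ times the range of the utilities. For fixed $p\in(1/2,1)$ and $1\le V\le N/(\log N)^7$, we show that the largest possible minimax regret under noise, in the same units, is
$$(1+o(1))\,\frac{V\log(N^2/V)}{\mathrm{kl}(p,1-p)}\qquad(N\to\infty).$$
For $V=N^v$ with fixed $0<v<1$, we also find the exact constant for algorithms that are not told $p$ and must keep regret $N^{v+o(1)}$ at every fixed noise level. Both sharp lower bounds use a nonlinear utility function. A logarithmic loss occurs even for linear utilities: we give arm sets in $\mathbb R^5$ whose minimax regret is bounded without noise and of order $\log N$ for every fixed $p<1$.

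## 1 Introduction

A recommender that shows two items at a time loses nothing when one of them is the user's favorite. Chen and Frazier [1] study the resulting weak regret when a known utility function links the items. Their algorithm, Comparing The Best (CTB), has expected cumulative regret at most
$$\frac{(N-1)(N-2)}{2}\,M\cdot\frac{p}{(2p-1)^2}\cdot\Lambda,$$
where $M$ counts the feasible rankings and $\Lambda$ is the range of the utilities.

This bound is a structural factor times a noise factor. How small can the structural factor be made? The natural target is the minimax regret of the same problem without noise. For independent arms this target is met, since that regret is of order $N$ and regret $O(N/(2p-1)^2)$ is achievable with noise [3,4].

For dependent arms we show that the target cannot be met, and we determine the exact worst-case loss. Let $V$ bound the noiseless minimax regret in units of $\Lambda$, and let $\mathrm{kl}$ be the relative entropy of Bernoulli distributions.

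1. **Known $p$ (Theorem 6).** For fixed $p\in(1/2,1)$ and $1\le V\le N/(\log N)^7$, the best regret bound valid for all utility functions is asymptotic to $V\log(N^2/V)/\mathrm{kl}(p,1-p)$.

2. **Unknown $p$ (Theorem 7).** CTB does not use $p$. Let $V=N^v$ with $0<v<1$ fixed, and consider algorithms that do not use $p$ and have regret at most $N^{v+o(1)}$ at every fixed noise level. The best bound valid for all utility functions is then asymptotic to
$$\max\left\{\frac{2-v}{\mathrm{kl}(p,1-p)},\ \frac{1-v}{\mathrm{kl}(p,1/2)}\right\}V\log N .$$
Such an algorithm must lose a logarithmic factor even on users who never err.

3. **Linear utilities (Theorem 10).** There are arbitrarily large arm sets in $\mathbb R^5$ with minimax regret of order $1+\log N/\mathrm{kl}(p,1-p)$, uniformly in $p$. On their countable union, constant minimax regret is possible if and only if $p=1$.

For intuition, suppose that duels between two poor articles tell the system whether to search a large archive. Without noise, one such duel settles the matter. With noise, a wrong answer may either hide an excellent article or start a long and costly search. The system must make its error probability polynomially small in $N$, and it pays for every repetition.

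Section 2 reviews earlier work and section 3 sets up the problem. Section 4 gives an algorithm, which section 5 analyzes and shows to be worst-case optimal. Section 6 treats unknown $p$, and section 7 gives the linear example.

## 2 Related Work

The model is from [1]. Without dependence, Winner Stays [2] has weak regret $O(N\log N)$ for totally ordered arms and fixed $p$. Saad, Carpentier, Kocák and Verzelen [3] give gap-dependent upper and lower bounds. As Wang and Ding [4] point out, these determine the worst-case binary weak regret to be of order $N/(2p-1)^2$. None of these results compares noisy and noiseless regret for a given dependence structure.

The closest work on that comparison concerns noisy decision trees. Feige, Raghavan, Peleg and Upfal [5] simulate $D$ exact queries by $O(D\log D)$ noisy ones through repetition, and show that parity needs this many. Gu, Li and Xu [6] find sharp constants for threshold and counting problems. In that setting a constant noiseless cost stays constant under noise. For weak regret we show that it need not.

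We use repetition as in [5], Wald's sequential test [7], and the winner-stays rule of [2]. Our parity estimate is of the kind proved in [5,6]. The rate $\mathrm{kl}(p,1/2)$ for testing the sign of one unknown bias is classical [8], as is the change-of-measure inequality we take from [9]. Repetition alone gives the order of our upper bounds. What is new are the hard instances, the exact constants, and the way section 6 shares information about noise across pairs.

## 3 Problem Formulation

A *model* $I$ consists of arms $A_1,\dots,A_N$ and a known utility function $u$. A *user* consists of a vector $\theta$ for which the utilities $u(\theta,A_i)$ are distinct, together with the probability $p_{i,j}>1/2$ that the better arm of each pair wins a duel. Given the pair, each outcome is independent of the past. The user is *$p$-reliable* if every $p_{i,j}\ge p$.

At time $t$ the system offers two distinct arms $X_{t,1},X_{t,2}$, observes the winner, and incurs regret
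$$r(t)=\max_i u(\theta,A_i)-\max\{u(\theta,A_{X_{t,1}}),u(\theta,A_{X_{t,2}})\}.$$
Write $R(T)=\sum_{t\le T}r(t)$ and $R=R(\infty)$. Let $\Lambda$ be the largest utility minus the smallest.

**Definition 3.1.** The minimax regret of $I$ is
$$V_p(I)=\inf_{\text{algorithms}}\ \sup_{p\text{-reliable users}}E[R]/\Lambda .$$
Algorithms may randomize and may use $I$ and $p$. In particular, $V_1(I)$ is the noiseless minimax regret.

Throughout, logarithms are natural and
$$L=\lceil\log N\rceil,\quad \gamma=2p-1,\quad \lambda=\frac p{1-p},\quad \kappa=\mathrm{kl}(p,1-p)=\gamma\log\lambda .$$
At $p=1$ we read $1/\kappa=0$. As $p\downarrow1/2$, the factor $1/\kappa$ is asymptotic to the noise factor $p/(2p-1)^2$ of [1].

We use one standard inequality. Run an algorithm under two sets of winning probabilities $(\pi_e)$ and $(\pi'_e)$, indexed by pairs $e$, and call the resulting laws $P$ and $P'$. Let $N_e$ count the duels of pair $e$ up to a bounded stopping time, and let the event $B$ be determined by that time. The chain rule and data processing for relative entropy give (see [9, Lemma 1])
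$$E_P\Big[\sum_e N_e\,\mathrm{kl}(\pi_e,\pi'_e)\Big]\ \ge\ P(B)\log\frac1{P'(B)}-\log2. \tag{1}$$
This also holds when both sets of probabilities depend on a common random parameter.

## 4 Methods

A *test* duels one pair repeatedly and declares a winner. It *errs* if it declares the worse arm. The *lead-$h$ test* stops when one arm has $h$ more wins than the other, and declares that arm.

Our algorithm, *Replay Then Challenge* (RTC), is built from an algorithm $\mathcal A$ with $E[R]\le V\Lambda$ for all noiseless users, where $N\ge3$ and $1\le V\le N$. Extend $\mathcal A$ arbitrarily to histories that no noiseless user produces. Set
$$K=NL,\qquad \delta=\frac{V}{K^2L},\qquad h=\left\lceil\frac{\log(1/\delta)}{\log\lambda}\right\rceil .$$

> **Algorithm 1: Replay Then Challenge (RTC), for $p<1$**
>
> Step 1: Simulate the first $K$ duels of $\mathcal A$, deciding each by a lead-$h$ test.
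>
> Step 2: Choose one of these $K$ tests uniformly at random. Make its declared winner the champion.
>
> Step 3: For $j=1,2,\dots$, perform pass $j$. List the $N-1$ arms other than the champion. Each in turn faces the current champion in a lead-$jh$ test, whose winner becomes the champion.

## 5 Theoretical Results

We first bound the regret of RTC and then construct a model on which no algorithm does asymptotically better.

### 5.1 The upper bound

After $K$ simulated duels, the champion's expected gap is about $V\Lambda/K$. This makes a search through all the arms inexpensive. The following standard lemma is proved in the supplement.

**Lemma 1.** *For a $p$-reliable user:*

*(a) If $p<1$, the lead-$h$ test errs with probability at most $\lambda^{-h}$ and has expected length at most $h/\gamma$.*

*(b) For $\varepsilon\le1/2$, there is a test that does not use $p$, errs with probability at most $\varepsilon$, and has expected length $O_p(\log(1/\varepsilon))$.*

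The *cost* of a test is the regret of one duel of its pair, divided by $\Lambda$. It lies in $[0,1]$ and is fixed before the test starts. Let $C_0$ be the total cost of the tests in Step 1, and let $C_j$ be the total in pass $j$. The next lemma applies to any choice of tests.

**Lemma 2.** *Suppose Step 1 contains an error with probability at most $K\delta$, and each test of pass $j$ errs with probability at most $\delta^j$. Then*
$$E[C_0]\le(1+1/L)V,\qquad \sum_{j\ge1}jE[C_j]\le15V/L .$$

*Proof.* Couple Step 1 with a noiseless run of $\mathcal A$ that uses the same internal randomness. The runs agree unless a test errs, so
$$E[C_0]\le V+K\cdot K\delta=(1+1/L)V.$$

When a test is correct, its cost equals its winner's gap from the best arm, divided by $\Lambda$. The first champion therefore has expected normalized gap at most $V/K+K\delta\le2V/K$. A champion gets worse only through an error, so
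$$E[C_1]\le N(2V/K+N\delta)\le3V/L.$$

An error-free pass ends with the best arm as champion. For $j\ge2$, it follows that $C_j=0$ unless pass $j-1$ or pass $j$ contains an error. Hence $E[C_j]\le2N^2\delta^{j-1}$. Since $\delta\le1/2$,
$$\sum_{j\ge2}jE[C_j]\le12N^2\delta\le12V/L.\qquad\blacksquare$$

By Lemma 1(a), RTC satisfies these hypotheses, and
$$E[R]/\Lambda\le\frac h\gamma\Big(E[C_0]+\sum_{j\ge1}jE[C_j]\Big).$$
If $V_1(I)\le V<N$, apply this with each $V'\in(V,N)$ and let $V'\downarrow V$. We obtain the following bound.

**Theorem 3.** *Let $N\ge3$, $1\le V<N$ and $p\in(1/2,1)$. Every $N$-arm model with $V_1(I)\le V$ satisfies*
$$V_p(I)\le\Big(1+\frac{16}L\Big)V\left(\frac{\log(N^2L^3/V)}{\kappa}+\frac1\gamma\right).$$

### 5.2 The lower bound

In our model, the parity of almost $N$ comparisons decides whether a search is necessary. An unnecessary search costs almost $N$, so the parity must be learned with error about $V/N$. This forces each comparison to have error about $V/N^2$.

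Let $1\le V\le N/(\log N)^7$, with $N$ large, and set
$$n=\lfloor N/L^2\rfloor,\quad m=\lfloor N/L^4\rfloor,\quad b=\lfloor\log_2N\rfloor-1,\quad g=\frac V{n+b(m+1)} .$$
Then $g=(1+o(1))V/n=o(1)$. The model $I_{N,V}$ has three kinds of arms:

- There are $n$ disjoint *switch pairs*.
- There are $b$ blocks, each containing $m+1$ disjoint *address pairs*.
- The rest are *reserve arms*. There are at least $2^b$ of them, and $2^b$ are labeled by $\{0,1\}^b$.

The parameter consists of $x\in\{0,1\}^n$ and $y\in\{0,1\}^{b(m+1)}$. The *base ranking* lists the switch pairs, then the address pairs, then the reserve arms, in a fixed order. The bits of $x$ and $y$ determine only the order within each pair. Let $J$ be the reserve arm labeled by the $b$ block parities of $y$.

Call the user *even* or *odd* according to the parity of $x$. An even user has the base ranking. An odd user has the base ranking with $J$ moved to the top. Assign distinct utilities that respect the ranking and lie in the following ranges.

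| User | $J$ | Switch arms | Address arms | Other reserve arms |
|---|---|---|---|---|
| Even | $[0,\frac12]$ | $[1-g,1]$ | $[0,\frac12]$ | $[0,\frac12]$ |
| Odd | $1$ | $[1-g,\,1-g+g/L]$ | $[1-g,\,1-g+g/L]$ | $[0,\frac12]$ |

Give the best arm utility 1 and the worst utility 0, so that $\Lambda=1$. To write this as a function $u(\theta,A_i)$, take $A_i=i$ and let $\lfloor\theta\rfloor$, modulo the number of parameters, encode $(x,y)$.

Fix $p\in(1/2,1]$ and an algorithm. Let $W$ be its largest expected regret over users with all $p_{i,j}=p$.

Let $P_0$ be the law of a *reference experiment*. In it, $(x,y)$ is uniform and each duel follows the base ranking with probability $p$, whatever the parity of $x$. For an even user this is the true experiment. For an odd user it agrees with the true experiment until $J$ is first offered. Let $Q$ be $P_0$ conditioned on $x$ being odd.

An *address duel* is a duel between the two arms of an address pair. Put $T_0=\lfloor N/\sqrt L\rfloor$. Let $\sigma$ be the earlier of $T_0$ and the time of the $m$th address duel. Let $B$ be the event that $m$ address duels occur by time $T_0$.

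**Lemma 4.**

*(a) $V_1(I_{N,V})\le V$.*

*(b) $W\ge(1-o(1))(V/n)E_Q[\sigma]$.*

*(c) If $W=O(VL)$, then $Q(B)\to1$.*

*(d) For every even user, with any $p_{i,j}$, we have $P(B)\le2E[R]/m$.*

*Proof.* (a) Duel each switch pair once. If $x$ is even, offer the first switch pair forever. Otherwise duel each address pair once, compute $J$, and include it in every later duel. At most $n+b(m+1)$ duels have positive regret, and each costs at most $g$.

(b) Under $P_0$, the law of each duel depends on at most one bit. The bits are therefore independent given the history up to $\sigma$. Each block contains a pair that has not been dueled, whose bit is still uniform. Thus $J$ is uniform and independent of $x$ and this history.

Given $x$ and the history, the probability that $J$ has been offered is at most $2T_0/2^b=o(1)$. Until $J$ is offered, an odd user's duels follow the reference experiment and each costs at least $(1-1/L)g$. This proves (b).

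(c) By (b), $E_Q[\sigma]=O(nL)=o(T_0)$. Since $B^c$ implies $\sigma=T_0$, Markov's inequality applies.

(d) Each address duel costs an even user at least $1/2$. $\blacksquare$

**Lemma 5.** *If $p\in(1/2,1)$ is fixed and $W=O(VL)$, then*
$$E_Q[\sigma]\ge(1-o(1))\,n\log(N^2/V)/\kappa .$$

*Proof.* Put $\varepsilon=VL^6/N=o(1)$. Lemma 4(d) gives
$$P_0(B,\ x\text{ even})\le W/m=o(\varepsilon). \tag{2}$$

Let $S_i$ be the better arm's wins minus its losses in duels of switch pair $i$ up to time $\sigma$. The value $|S_i|$ is determined by the history. Under $P_0$, the less likely value of $x_i$ has posterior probability
$$e_i=\frac1{1+\lambda^{|S_i|}}.$$
By conditional independence of the bits,
$$P_0(x\text{ even}\mid\text{history})\ge\frac{1-\prod_i(1-2e_i)}2\ge\frac{1-\exp(-2\sum_ie_i)}2 .$$
For large $N$, this is at least $\varepsilon/2$ whenever $\sum_ie_i>\varepsilon$. Equation (2) now yields
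$$P_0\Big(B,\ \sum_ie_i>\varepsilon\Big)=o(1).$$

If $\sum_ie_i\le\varepsilon<1/2$, then no $S_i$ is zero, and the conditional probability that some $S_i$ is negative is at most $\varepsilon$. We also have $Q\le2P_0$ and $Q(B)\to1$. Hence, with $Q$-probability $1-o(1)$, every $S_i$ is positive and $\sum_i\lambda^{-S_i}\le2\varepsilon$. On this event, Jensen's inequality gives
$$\sum_iS_i\ \ge\ s:=\frac{n\log(n/(2\varepsilon))}{\log\lambda}=(1-o(1))\frac{n\log(N^2/V)}{\log\lambda}.$$

Successive duels within switch pairs change $\sum_iS_i$ by independent $\pm1$ steps of mean $\gamma$. For fixed $\eta>0$, the strong law of large numbers shows that this walk reaches $s$ within $(1-\eta)s/\gamma$ steps with probability $o(1)$. Thus $\sigma\ge(1-\eta)s/\gamma$ with $Q$-probability $1-o(1)$. Let $\eta\downarrow0$. $\blacksquare$

If $W>2VL/\kappa$, then $W$ already exceeds $V\log(N^2/V)/\kappa$. Otherwise Lemmas 4(b) and 5 apply. Together with Lemma 4(a) and Theorem 3, this proves our main result.

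**Theorem 6.** *Fix $p\in(1/2,1)$. As $N\to\infty$, uniformly over $1\le V\le N/(\log N)^7$,*
$$\sup\{V_p(I): I\text{ has }N\text{ arms and }V_1(I)\le V\}=(1+o(1))\frac{V\log(N^2/V)}{\mathrm{kl}(p,1-p)} .$$
*The lower bound holds even if all $p_{i,j}$ are known to equal $p$.*

Some restriction on $V$ is necessary, since $V_p(I)=O(N)$ for fixed $p$ [3,4].

## 6 Adaptive-RTC (ARTC)

RTC needs $p$. Replacing each of its tests by a separate test that does not use $p$ would cost about $\log(N^2/V)/\mathrm{kl}(p,1/2)$ duels per test. We can do better by remembering the noisiest pair seen so far. Few tests can reveal a substantially noisier pair, so those tests can tolerate a larger error probability.

Set $\eta=\min\{1/4,L^{-1/4}\}$ and $a=\log(NL^{10}/V)$. For $\rho\in[1/2+\eta,1-\eta]$, define the nonincreasing function
$$\ell(\rho)=\left\lceil\max\left\{\frac{a}{\mathrm{kl}(\rho,1/2)},\ \frac{a+\log N}{\mathrm{kl}(\rho,1-\rho+\eta)}\right\}\right\rceil .$$

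> **Algorithm 2: Adaptive-RTC (ARTC)**
>
> Start with $\rho=1-\eta$. Run RTC, conducting each of its first $K$ tests as follows.
>
> Stage 1: Duel $\ell(\rho)$ times. If an arm wins a fraction at least $\rho$, declare it and end the test.
>
> Stage 2: Otherwise duel $L^2$ more times and declare the majority winner of these duels, breaking a tie arbitrarily. If it wins a fraction $\hat q$ of them, replace $\rho$ by $\max\{1/2+\eta,\min\{\rho,\hat q-3\eta\}\}$.
>
> In pass $j$, use the test of Lemma 1(b) with $\varepsilon=\delta^j$.

**Theorem 7.** *Fix $v\in(0,1)$, let $V=N^v$, and put*
$$\Gamma(p)=\max\left\{\frac{2-v}{\mathrm{kl}(p,1-p)},\ \frac{1-v}{\mathrm{kl}(p,1/2)}\right\}.$$

*(a) On every $N$-arm model with $V_1(I)\le V$, ARTC, which does not use $p$, satisfies*
$$E[R]/\Lambda\le(\Gamma(p)+o(1))V\log N$$
*for every fixed $p\in(1/2,1]$, uniformly over models and $p$-reliable users.*

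*(b) Suppose a sequence of algorithms for $I_{N,V}$ has worst-case expected regret at most $N^{v+o(1)}$ on $q$-reliable users, for every fixed $q>1/2$. Then for every fixed $p\in(1/2,1]$, some user with all $p_{i,j}=p$ incurs expected regret at least $(\Gamma(p)-o(1))V\log N$.*

Part (a) is proved in the supplement.

*Proof of (b).* Section 5.2 gives the first term of $\Gamma$ when $p<1$, and that term is zero when $p=1$. For the second term we may assume $W=O(VL)$, so $Q(B)\to1$.

Fix $q\in(1/2,p)$ and a switch pair $i$. Draw $(x,y)$ as under $Q$, flip $x_i$, and give that pair reliability $q$. All other pairs keep reliability $p$. Call the resulting law $P^{(i)}$. These users are even and $q$-reliable, so Lemma 4(d) gives $P^{(i)}(B)\le N^{v-1+o(1)}$, uniformly in $i$.

The experiments $Q$ and $P^{(i)}$ differ only on pair $i$. If $N_i$ counts its duels up to $\sigma$, then (1) gives
$$E_Q[N_i]\,\mathrm{kl}(p,1-q)\ge(1-v-o(1))\log N.$$
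Sum over $i$, use $\sigma\ge\sum_iN_i$ and Lemma 4(b), and then let $q\downarrow1/2$. $\blacksquare$

At $p=1$ the bound is $(1+o(1))V\log_2(N/V)$, although regret $V$ is achievable if the absence of noise is known. For fixed $p<1$ and $v$ close enough to 1, the first term dominates. In that range, not knowing $p$ costs nothing to first order.

## 7 An Example with Linear Utilities

We now take $u(\theta,A)=\theta\cdot A$ and allow every $\theta\in\mathbb R^5$ that gives distinct utilities. The catalog has one default item and a grid of other items, each available in two sizes.

Let $G_k=\{0,2^{-k},2\cdot2^{-k},\dots,1\}^3$ and $\phi(x)=(1,x_1,x_2,x_3,\|x\|^2)$. For $k\ge2$, the model $I_k$ has arms
$$\{0\}\cup\{\phi(x),\,2\phi(x):x\in G_k\},$$
so $N=2(2^k+1)^3+1$. Let $I_\infty$ be the union of these arm sets, with suprema and infima used to define regret and $\Lambda$. Write $f(x)=\theta\cdot\phi(x)$.

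Comparing the two sizes tells a noiseless algorithm when to stop searching.

**Lemma 8.** *$V_1(I_k)\le611$ for $2\le k\le\infty$.*

*Proof.* Write $f(x)=\theta_0+\sum_if_i(x_i)$ with $f_i(s)=\theta_is-cs^2$, and let $f^*$ be the maximum of $f$ on $[0,1]^3$. Each $f_i$ varies by at most $\Lambda/2$ on $\{0,\frac12,1\}$. Its second difference gives $|c|\le2\Lambda$, and hence $|f_i'|\le3\Lambda$ on $[0,1]$.

Let $x^j$ maximize $f$ on $G_j$. If $c\le0$, this is a fixed corner. If $c>0$, each coordinate is the grid point nearest the maximizer of $f_i$ on $[0,1]$. In both cases,
$$\|x^{j+1}-x^j\|_\infty\le2^{-j-1}. \tag{3}$$

For $j\ge2$, obtain $y^j\in G_j$ by moving each coordinate of $x^j$ two grid steps in any feasible direction. With $D_j=f(x^j)-f(y^j)$, we claim
$$f^*-f(x^j)\le D_j\le18\Lambda2^{-j}. \tag{4}$$
The right inequality follows from the derivative bound. For the left, consider each coordinate separately. If $c>0$ and the vertex of $f_i$ lies in $[0,1]$, the coordinate contributes at most $c4^{-j}/4$ to $f^*-f(x^j)$ and at least $2c4^{-j}$ to $D_j$. Otherwise it contributes zero to the former and a nonnegative amount to the latter.

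The algorithm first finds $x^2$ with 124 duels among the arms $2\phi(x)$, $x\in G_2$. Once it knows $x^j$, it duels $2\phi(x^j)$ against $\phi(y^j)$.

- If $\phi(y^j)$ wins, then $f(x^j)+D_j<0$. By (4), $f^*<0$, so the default arm is best. The algorithm includes it in every later duel.
- Otherwise $f(x^j)\ge-D_j$. The best utility is at most $\max\{0,2f^*\}$, so $2\phi(x^j)$ has gap at most $2D_j$. If $j=k$, the algorithm offers this arm with the default arm forever, and one of the two is best. If $j<k$, it uses (3) to find $x^{j+1}$ in at most 26 duels, starting from $2\phi(x^j)$ and always keeping the winner.

In the last case, those duels and the next comparison of sizes each cost at most $36\Lambda2^{-j}$. The total regret is at most
$$125\Lambda+27\cdot36\Lambda\sum_{j\ge2}2^{-j}=611\Lambda.\qquad\blacksquare$$

With noise, the decision to stop must be made with high confidence.

**Lemma 9.** *Let $W_T$ be an algorithm's worst-case value of $E[R(T)]/\Lambda$ on $I_k$, over users with all $p_{i,j}=p$. Then $W_T\ge1/50$ for every $T\ge1$. If $p<1$, $\nu=2^j$ for an integer $1\le j\le k$, and $\nu^3\le\kappa T\le8\nu^3$, then*
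$$W_T\ge\frac{\log\nu-38}{7\kappa}.$$

*Proof.* Vectors giving distinct utilities are dense, since they need only avoid countably many hyperplanes. For each $z\in G_j$, choose such a vector whose function $f^z$ is uniformly within $1/(100\nu^2)$, on the cube, of
$$\frac1{9\nu^2}-\|x-z\|^2.$$
Call $\phi(x)$ and $2\phi(x)$ *near $z$* if $\|x-z\|<1/(2\nu)$. No arm is near two points of $G_j$.

For user $z$ we have $\Lambda\le7$, and the best utility is at least $1/(5\nu^2)$. Every nondefault arm that is not near $z$ has negative utility. A duel with no arm near $z$ therefore costs at least $\Lambda/(35\nu^2)$.

Apply this construction first with $j=0$. The first duel has arms near at most two of the eight corners, so $W_T\ge3/140>1/50$.

For the second claim, choose a user, with law $P$, whose function $f$ lies in $[-1.1,-0.9]$. For this user, every duel without the default arm costs at least $\Lambda/3$. The expected number of such duels by time $T$ is at most $3W_T$.

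Let $N_z$ count duels up to $T$ with an arm near $z$. Since $\sum_zN_z\le2T$, some $z$ has $E_P[N_z]\le2T/\nu^3$. For this $z$, the event $F=\{N_z\le T/2\}$ has $P(F)\ge1/2$.

Let $P_z$ be the law under user $z$. A duel between the default arm and an arm not near $z$ has the same law under $P$ and $P_z$. Every other duel has relative entropy at most $\kappa$. By (1),
$$P_z(F)\ge\tfrac14\exp\!\big(-6\kappa W_T-4\kappa T/\nu^3\big).$$
On the other hand, $W_T\ge TP_z(F)/(70\nu^2)$. Combining the two bounds gives
$$e^{7\kappa W_T}\ge\kappa W_Te^{6\kappa W_T}\ge\frac{\nu e^{-32}}{280}\ge\nu e^{-38}.\qquad\blacksquare$$

**Theorem 10.** *There are absolute constants $c_1,c_2,k_0>0$ such that, for every finite $k\ge k_0$ and every $p\in(1/2,1]$,*
$$c_1\Big(1+\frac{\log N}{\kappa}\Big)\le V_p(I_k)\le c_2\Big(1+\frac{\log N}\kappa\Big).$$
*On $I_\infty$, the minimax value of $E[R(T)]/\Lambda$ is at most 611 when $p=1$, and is $\Theta(\log T)$ for every fixed $p<1$.*

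*Proof.* The finite upper bound follows from Lemma 8, Theorem 3 and $1/\gamma=O(1+1/\kappa)$. For the lower bound, take $\nu=2^k$. If $\kappa\le\nu^3$, apply both claims of Lemma 9 with $T=\lceil\nu^3/\kappa\rceil$. Otherwise $\log N/\kappa\le1$, and the first claim suffices.

On $I_\infty$, the case $p=1$ is Lemma 8. For $p<1$ and large $T$, choose a power of two with $\nu^3\le\kappa T<8\nu^3$ and apply Lemma 9. For the upper bound, simulate $T$ duels of the algorithm in Lemma 8 by lead-$h$ tests with $h=\lceil2\log T/\log\lambda\rceil$. Their expected total cost is at most $611+T^2\lambda^{-h}\le612$. Hence $E[R(T)]/\Lambda\le612h/\gamma$. $\blacksquare$

## 8 Conclusion

For dependent arms, weak regret under noise is not bounded by any function of the noiseless regret and $p$ alone, even with linear utilities in five dimensions. For general utility functions, fixed $p$, and the stated ranges of $V$, we determined the worst-case loss to first order, both with and without knowledge of $p$. We do not know the sharp constant for linear utilities, or the least dimension in which the loss is unbounded.

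## 9 Supplement

### 9.1 Proof of Lemma 1

Let $S_t$ be the better arm's lead after $t$ duels. Its increments are independent with mean at least $\gamma$.

(a) The process $\lambda^{-S_t}$ is a nonnegative supermartingale, so $S_t$ reaches $-h$ with probability at most $\lambda^{-h}$. If $\tau$ is the length of the test, then $\gamma E[\tau\wedge t]\le E[S_{\tau\wedge t}]\le h$. Let $t\to\infty$.

(b) Stop when $|S_t|\ge\sqrt{2t\log(2t^2/\varepsilon)}$ and declare the leader. Hoeffding's inequality bounds the error probability by $\sum_t\varepsilon/(2t^2)\le\varepsilon$. For $t\ge C_p\log(1/\varepsilon)$, with $C_p$ large enough, the threshold is at most $\gamma t/2$. Then $P(\tau>t)\le e^{-\gamma^2t/8}$, and summing over $t$ bounds the expected length. $\blacksquare$

### 9.2 Proof of Theorem 7(a)

Choose $\mathcal A$ with noiseless regret at most $(N^v+1)\Lambda$ and run ARTC with $V=N^v+1$. This does not affect the claimed asymptotics. Fix $p$, and take $N$ large enough that $\eta=L^{-1/4}$ and $p-4\eta>1/2+\eta$.

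We have $\ell(\rho)\ge a=\Omega(L)$. Pinsker's inequality gives $\ell(\rho)=O(L/\eta^2)$. Thus each of the first $K$ tests has length $O(L^2)$, and
$$e^{-2\ell(\rho)\eta^2}\le e^{-\Omega(\sqrt L)}. \tag{5}$$
For a given test, let $q\ge p$ be the better arm's winning probability, and let $\rho$ denote its value at the start of the test.

**The estimates.** Call a second stage *inaccurate* if the better arm's winning frequency differs from $q$ by more than $\eta$. The probability that any second stage is inaccurate is at most $2Ke^{-2L^{3/2}}=N^{-\omega(1)}$. This event contributes $o(1)$ to the normalized regret of the first $K$ tests. Below we consider only tests that start before any inaccuracy.

An accurate second stage declares the better arm and has $\hat q-3\eta\ge p-4\eta$. Hence $\rho\ge p-4\eta$ in all the tests considered. If $q<\rho+\eta$, an accurate second stage lowers $\rho$ by at least $\eta$. Therefore
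$$\#\{\text{tests with }q<\rho+\eta\text{ that reach stage 2}\}\le1/\eta+1. \tag{6}$$

**The errors.** By Chernoff's bound, stage 1 declares the worse arm with probability at most $\exp(-\ell(\rho)\,\mathrm{kl}(\rho,1-q))$. There are two cases.

- If $q\ge\rho-\eta$, this probability is at most $e^{-a}/N$.
- If $q<\rho-\eta$, it is at most $e^{-a}$. By Hoeffding's inequality and (5), such a test reaches stage 2 with conditional probability at least $1/2$. By (6), the expected number of these tests is at most $2(1/\eta+1)$.

The probability of any error among the first $K$ tests is therefore at most
$$\frac{Ke^{-a}}N+2(1/\eta+1)e^{-a}+N^{-\omega(1)}=O\!\left(\frac V{NL^9}\right).$$
For large $N$ this is below $K\delta=V/(NL^2)$, so Lemma 2 applies.

**The regret.** Every first stage considered has length at most
$$\ell(p-4\eta)=(\Gamma(p)+o(1))\log N.$$
By Lemma 2, first stages contribute at most $(\Gamma(p)+o(1))V\log N$ to $E[R]/\Lambda$.

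When $q\ge\rho+\eta$, Hoeffding's inequality and (5) show that stage 2 has conditional expected length at most $L^2e^{-\Omega(\sqrt L)}=o(1)$. These stages contribute $o(V)$. By (6), the other second stages contribute at most $(1/\eta+1)L^2$, which is $o(V)$ because $v>0$.

Finally, a test in pass $j$ has expected length $O_p(jL)$. By Lemma 2, all passes together contribute $O_p(V)$. Adding these terms proves the claim. $\blacksquare$
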